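\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Alg}{\ensuremath{\mathcal{A}_{\mathsf{Boot}}}}
\newcommand{\tO}{\tilde{O}}

\title{Finding Hamiltonian Cycles in Random Graphs and One-Way Random Networks at the Threshold in $n^{o(1)}$ Rounds with $O(\log n)$ Memory per Node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random graph $G(n,p)$ is w.h.p.\ Hamiltonian once $p\ge p_{crit}=(\log n+\log\log n+\omega(1))/n$. Turau found such a cycle in $O(\log n)$ distributed rounds with $O(\log n)$ bits of memory per node, provided $p\ge(\log n)^{3/2}/\sqrt n$. We keep this memory bound and lower the density to $p_{crit}$. For $p_{crit}\le p\le1/\sqrt n$ our randomized algorithm needs $(\log n)^{O(1)}2^{O(\sqrt{\log(1/(np^2))})}$ rounds. Nodes know $n$ and $p$ and broadcast one message of $O(\log n)$ bits per round. The algorithm also finds a directed Hamiltonian cycle in a random digraph, down to the threshold and in $2^{O(\sqrt{\log n})}$ rounds, when messages travel only in the direction of the arcs. Both results come from a bootstrapping procedure that turns the network into a parallel computer with linear memory. The same procedure shows that a superpolylogarithmic lower bound for either problem would imply a superlinear size bound for circuits of polylogarithmic depth.
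\end{abstract}

\section{Introduction}

Much is known about the structure of random graphs, but far less about which of their structures the nodes can find by themselves. Hamiltonian cycles are a natural test case. The graph $G(n,p)$ has one w.h.p.\ if $p\ge p_{crit}=(\log n+\log\log n+\omega(1))/n$ \cite{KS}. The digraph $D(n,p)$, in which every arc is present independently with probability $p$, has one w.h.p.\ if $p\ge(\log n+\omega(1))/n$ \cite{Fr88}.

A Hamiltonian cycle is a shortest virtual ring, and a ring lets wireless nodes route with tables of constant size. This is most useful if the nodes need little memory to build the ring as well. Turau \cite{Tu} gave an algorithm with $O(\log n)$ bits per node and $O(\log n)$ rounds for $p\ge(\log n)^{3/2}/\sqrt n$. He pointed to the gap between this density and $p_{crit}$, and he suspected that $O(\log n)$ rounds are hard to achieve for $p=o(1/\sqrt n)$.

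We close the gap in the density with the same memory and in subpolynomial time. In our model a node has $O(\log n)$ bits of memory, knows $n$ and $p$, and broadcasts one message of $O(\log n)$ bits per round. The identifiers are $0,\dots,n-1$. Section~\ref{sec:model} has the details.

\begin{theorem}\label{thm:undir}
Let $p_{crit}\le p\le 1/\sqrt n$, and let every node have read-only access to the list of its neighbors. Algorithm \Alg{} computes w.h.p.\ a Hamiltonian cycle of $G(n,p)$ in
\[(\log n)^{O(1)}\cdot2^{O\left(\sqrt{\log(1/(np^2))}\right)}\]
rounds with $O(\log n)$ bits of memory per node.
\end{theorem}

The bound is $2^{O(\sqrt{\log n})}$ at the threshold. It is polylogarithmic for $p\ge n^{-1/2}2^{-O((\log\log n)^2)}$, which is below $1/\sqrt n$ by more than any polylogarithmic factor.

The algorithm does not need two-way links. In the next theorem a node does not know who hears it and cannot answer the nodes that it hears.

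\begin{theorem}\label{thm:dir}
Let $p\ge(\log n+\omega(1))/n$, and let messages travel only in the direction of the arcs. Algorithm \Alg{} computes w.h.p.\ a directed Hamiltonian cycle of $D(n,p)$ in $(\log n)^{O(1)}\cdot2^{O(\sqrt{\log(1/p)})}$ rounds with $O(\log n)$ bits of memory per node.
\end{theorem}

Behind both theorems is a general simulation. Within the same bounds these networks execute one step of an arbitrary PRAM with $n$ processors and $O(n)$ words of memory (Theorem~\ref{thm:sim}).

We do not reach $O(\log n)$ rounds, so Turau's suspicion is neither proved nor refuted. We show, however, that a strong form of it cannot be proved without a circuit lower bound.

\begin{theorem}\label{thm:barrier}
Suppose that for some $p=p(n)$ the task of Theorem~\ref{thm:undir} or~\ref{thm:dir} cannot be solved in $(\log n)^{O(1)}$ rounds in our model, even by a non-uniform algorithm. Then some length-preserving function that is computable in polynomial time has no Boolean circuits of size $L(\log L)^{O(1)}$ and depth $(\log L)^{O(1)}$, where $L$ is the input length.
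\end{theorem}

To our knowledge no such function is known even for size $O(L)$ and depth $O(\log L)$, a question that goes back to Valiant \cite{Va}. Our model is weaker than CONGEST, so the theorem also applies to lower bounds in CONGEST.

\subsection{Related Work}

Levy et al.\ \cite{LLP} gave a distributed algorithm for $p=\omega(\sqrt{\log n}/n^{1/4})$ that takes $O(n^{3/4+\epsilon})$ rounds. Frieze \cite{FrBib} lists it as a problem to lower the density at which sublinear time is possible. Chatterjee et al.\ \cite{CFPP} need $\tO(n^\delta)$ rounds for $p=c\log n/n^\delta$. Rybicki et al.\ \cite{RVZ} carried Turau's algorithm over to anonymous broadcast networks, for the same range of $p$.

The closest result is due to Ghaffari and Li \cite{GL}, who build on Ghaffari, Kuhn and Su \cite{GKS}. They route permutations in random graphs and simulate the parallel algorithm of Coppersmith et al.\ \cite{CRT}. This yields a Hamiltonian cycle in $2^{O(\sqrt{\log n})}$ rounds when the degree is $C\log n$ for a large constant $C$. Their nodes send different messages to different neighbors and maintain $2^{\Theta(\sqrt{\log n})}$ virtual edges. They use links in both directions, because a node has to learn where its random walks end. We match their number of rounds at the exact threshold without any of these resources.

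Several of our tools are borrowed. The walks in Lemma~\ref{lem:schedule} are combined as in \cite{GL}, and the balancing step before it follows Awerbuch and Leighton \cite{AL}. Random activation of senders is standard in radio networks \cite{BGI}. Using one structure to compute its successor is a familiar pattern, for example from Peng's flow algorithm \cite{Pe}. The plan of computing a cycle cover and then joining its cycles is that of Karp \cite{Ka}, Frieze \cite{Fr88}, and Cooper and Frieze \cite{CF}. Splitting edges into independent choices goes back to Angluin and Valiant \cite{AV}, and matchings formed from such choices to Walkup \cite{Wa}. Augmenting paths are sampled by counting, following Lotker et al.\ \cite{LPP}. Circuit barriers for other distributed problems appear in \cite{DKO,EFFKO}.

\section{Computational Model and Assumptions}\label{sec:model}

The nodes are $[n]=\{0,\dots,n-1\}$. They know $n$ and $p$, have private random bits, and work in synchronous rounds. A \emph{word} has $O(\log n)$ bits, and each node stores $O(1)$ words. In each round a node broadcasts one word to its out-neighbors. It scans the incoming words once, in arbitrary order, and has no buffer for them.

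An edge of $G(n,p)$ acts as two arcs. As in \cite{Tu}, a node of $G(n,p)$ can look up the identifiers of its neighbors. We use this only in Section~\ref{sec:dense}. A node of $D(n,p)$ initially knows nothing about its neighbors. At the end every node knows its successor, its predecessor and its position on the cycle.

An event holds \emph{w.h.p.}\ if its probability tends to 1. It is \emph{very likely} if it fails with probability at most $n^{-C}$, where the constant $C$ can be made as large as we like. Real numbers are kept to $O(\log n)$ bits, and the resulting errors are absorbed in this term. The notation $\tO$ hides powers of $\log n$, also when we work on fewer than $n$ nodes.

An \emph{$M$-machine} is a randomized CRCW PRAM with $M$ processors and $O(M)$ words of memory. The nodes $[M]$ \emph{shift} by $s$ if every $i\in[M]$ delivers one word to node $i+s \bmod M$. If they can shift by each $\pm2^k$ with $2^k<M$ in $Q$ rounds, then they can execute a step of an $M$-machine in $\tO(Q)$ rounds (Lemma~\ref{lem:known}(a)). Node $i$ plays processor $i$.

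\section{Informal Description of Algorithm \Alg}

The pre-processing builds a sequence of machines on the nodes $[N]$ for $N=1,2,4,\dots$. These nodes are scattered randomly over the network. Flooding to a suitable radius links each of them to polylogarithmically many others, and the links form a directed expander $F_N$. The nodes in between store nothing about these links.

To shift, the nodes $[N]$ need routes in $F_N$. They cannot explore $F_N$, since no answers come back. Instead, the previous machine reads $F_N$ and computes the routes for them. That machine is too small for this task, so it borrows the memory of further nodes and becomes slower. The slowdown is not inherited, because the new routes use only $F_N$. The old machine is discarded, and all machines in the sequence obey the same time bound.

A node of $[N]$ cannot store its routing table either. The table is therefore spread over nodes that lie upstream of it, one entry per node. These nodes repeat their entries whenever the table is needed, so no request has to reach them.

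The remaining phases run on an $n$-machine. Phase 0 takes care of the nodes with few edges and keeps a constant number of random edges per node. Phase 1 covers the graph by $O(\log n)$ disjoint cycles. Phase 2 finds many disjoint ways to exchange $O(\log n)$ edges of this cover. The final phases apply some of these exchanges until one cycle is left. As in \cite{Tu}, a numbering of the nodes along the cycles reveals the effect of an exchange.

\section{Formal Description}

Every procedure lasts a fixed number of rounds that all nodes can compute.

\subsection{Pre-processing}\label{sec:pre}

We describe the pre-processing for a digraph $H$ on $[\nu]$ with $\nu\le n$. Let $B^+_r(X)$ be the set of nodes reachable from $X$ in at most $r$ steps, and let $B^-_r(X)$ be the set of nodes that reach $X$ in at most $r$ steps. Let $\kappa$ be a sufficiently large fixed power of $\log n$. We say that $H$ has \emph{uniform growth} with rate $d$, where $2\le d\le\kappa$, if
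\begin{equation}\label{eq:growth}
\min\{0.9\nu,\ |X|d^r/\kappa\}\le|B_r^\pm(X)|\le\kappa|X|d^r\qquad\text{for all $X$ and $r$.}
\end{equation}
The nodes know $d$. Put $\lambda=\log^2n$. For $N\ge\lambda^2$ let $r(N)$ be the least $r$ with $d^r\ge\kappa\lambda\nu/N$. For $N<\lambda^2$ let $r(N)=2\lceil\log_d(\kappa\nu)\rceil$. The digraph $F_N$ on $[N]$ has an arc from $u$ to $v\neq u$ if $v\in B^+_{r(N)}(u)$. For $N\le M\le\nu$, Lemma~\ref{lem:virtual} gives a bound $\Delta(N,M)=\tO(M/N)$ on the number of nodes of $[M]$ in any ball of radius $r(N)$.

\paragraph{Flood$(N,M)$.} Every node of $[M]$ may offer one word. The procedure consists of $\lceil\lambda\Delta(N,M)\rceil$ trials of $r(N)$ rounds each. At the start of a trial, each offering node becomes active with probability $1/\Delta(N,M)$ and holds its own word. Every other node holds the first word that it receives during the trial. In each round all nodes broadcast the word they hold. A node \emph{hears} the words that it holds in the various trials.

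A node can pick out a particular word among those it hears, for instance the smallest one above a given value. Thus, by repeating a flood, it can go through these words one at a time.

\paragraph{Extend$(N,M)$.} Suppose that the nodes $[N]$ run an $N$-machine. Then the nodes $[M]$ shift by $s$ as follows. First, each $j\in[M]$ learns by a flood a node $g(j)\in[N]\cap B^-_{r(N)}(j)$. The senders are then handled in batches of at most $N$ consecutive identifiers.
\begin{enumerate}
\item Each sender $i$ of the batch floods $i$ together with its word. Its receiver $j=i+s\bmod M$ floods $(i,g(j))$.
\item The flood is repeated $2\Delta(N,M)$ times. Each node of $[N]$ goes through the pairs it hears and passes every pair that starts with $i$ to processor $i\bmod N$.
\item The following is repeated $\Delta(N,M)$ times. Each processor with an undelivered word for a node $j$ tries to write it to processor $g(j)$. A processor to which words are written accepts one and floods it. This word then counts as delivered.
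\end{enumerate}

\paragraph{Schedules.} Let $N$ be a power of two. A \emph{schedule of quality $q$} for a digraph on $[N]$ contains a walk from $i$ to $i\pm2^k\bmod N$ for each $i$, each $2^k<N$ and each sign. Every walk has at most $q$ nodes. The walks are divided into $q$ classes, and walks in the same class have no node in common.

A shift is executed class by class and hop by hop, in $q^2$ steps. In one step a node $v\in[N]$ needs at most one \emph{record}. The record tells it to load its word into a buffer, to copy the buffer of a given in-neighbor in $F_N$, or to accept that buffer as the delivered word. It also names $v$, the step and the shift, so it fits into one word.

Put $M_N=Nq^2\lceil\log n\rceil^{c}$ for a large constant $c$. A schedule for $F_N$ is \emph{installed} if every record of every $v$ is stored at a separate node of $[M_N]\cap B^-_{r(N)}(v)$, called its \emph{keeper}. A step then consists of Flood$(N,M_N)$ for the records, followed by Flood$(N,N)$ for the buffers.

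\paragraph{Doubling.} Let $q$ be such that, for every power of two $N\le\nu$, an $Nq$-machine very likely computes a schedule of quality $q$ for $F_N$ within $q$ steps. Put $w=q^2\lceil\log n\rceil^{c'}$ for a constant $c'$ sufficiently larger than $c$. Start with $N=1$, where no schedule is needed. While $Nw\le\nu$, use Extend$(N,Nw)$ to run an $Nw$-machine, and do the following.
\begin{enumerate}
\item By repeated floods, each $v\in[2N]$ lists the nodes $u\in[M_{2N}]\cap B^-_{r(2N)}(v)$. It writes the pairs $(u,v)$ into the memory of the machine. These pairs include the arcs of $F_{2N}$.
\item The machine computes a schedule for $F_{2N}$.
\item It assigns each $u\in[M_{2N}]$ to a uniformly random $v$ for which $(u,v)$ was listed. It hands each record of $v$ to a separate node assigned to $v$.
\item The old records are erased and $N$ is doubled.
\end{enumerate}
When the loop has ended, Extend$(N,\nu)$ provides a $\nu$-machine.

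\subsection{Denser Graphs}\label{sec:dense}

If $np\le\log^7n$, the pre-processing is applied to the whole network. Otherwise let $b=\lceil\log^5n/p\rceil$ for $D(n,p)$ and $b=\lceil\log^5n/(np^2)\rceil$ for $G(n,p)$. Divide $[n]$ into intervals with between $b$ and $2b$ nodes. To shift on $[n]$, form an \emph{instance} $I=A\cup A'$ for all intervals $A,A'$ such that some word has to go from $A$ to $A'$. Every node is in $O(1)$ instances. Each instance numbers its nodes in increasing order, runs the pre-processing on a digraph $H_I$, and delivers its words with the resulting machine.

For $D(n,p)$, the digraph $H_I$ is the one induced by $I$.

For $G(n,p)$, two nodes $u,v\in I$ are adjacent in $H_I$ if some \emph{relay} $x\notin I$ has exactly $u$ and $v$ as its neighbors in $I$. To simulate a round of all instances, the nodes keep repeating their words. Meanwhile each relay goes through the instances that it serves and forwards the words of $u$ and $v$ to each other. It finds these instances by scanning its list of neighbors.

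\subsection{Phase 0}

From now on everything runs on the $n$-machine. Let $p_0=\min\{p,\log^2n/n\}$. Each arc is reported to the machine by its head, and each edge by its larger end, independently with probability $p_0/p$. For this purpose all nodes keep broadcasting their identifiers. In each round a node flips a coin for every identifier above the last one it reported, and it reports the smallest one that succeeds. Below, degrees and neighbors refer to the reported graph. Distances and the word \emph{neighbor} disregard directions.

We generate an independent coin $(u,v,\pm)$ with success probability $p'$ for every ordered pair $u,v$ and each sign, including $u=v$. The coin $(u,v,+)$ stands for the arc $u\to v$, and $(u,v,-)$ stands for $v\to u$. So an arc has two coins and an edge has four. We choose $p'\ge p_0/4$ such that at least one of them succeeds with probability $p_0$. The coins of a reported arc or edge are drawn conditioned on this event. The other coins with $u\ne v$ fail, and those with $u=v$ are drawn freely.

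Node $u$ has two \emph{lists}, one for each sign. They contain the nodes $v$ for which $(u,v,\pm)$ succeeded. Only the length of each list and a uniformly random ordered sample of up to 100 of its entries are stored. A node is \emph{poor} if one of its lists has fewer than 100 entries. A neighbor of $v$ is \emph{blocked for $v$} if it is poor or has a poor neighbor other than $v$.

If $p_0<p$ and some node is poor, the algorithm fails. If $p_0=p$, the graph can be scanned again. Each poor node $u$ then selects an in-neighbor $u^-$ and a different out-neighbor $u^+$, neither of them blocked for $u$. The paths $u^-uu^+$ are disjoint. These paths and the remaining single nodes are called \emph{items}. Their number is $n'\ge n/3$.

An entry of a $+$ sample is \emph{usable} if it is the first node of an item. An entry of a $-$ sample is usable if it is the last node of an item. Each item takes 80 \emph{out-choices} from the usable entries of the $+$ sample of its last node. It takes 80 \emph{in-choices} from those of the $-$ sample of its first node. If $t$ different entries have been taken so far, the next choice repeats each of them with probability $1/n'$, and otherwise it is the next usable entry.

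\subsection{Phase 1}

Form a bipartite graph with a left and a right copy of each item. Join the left copy to the first 40 out-choices and the right copy to the first 40 in-choices. Relabel the right side by a uniformly random permutation, compute a perfect matching, and undo the relabeling. The result is a permutation $\sigma$ of the items. For every item $x$, either $\sigma(x)=x$ or an arc leads from the end of $x$ to the start of $\sigma(x)$. We call such a permutation a \emph{cover}.

\subsection{Phase 2}

Only the remaining choices are used here. The \emph{successors} of $x$ are the items $\sigma^{-1}(z)$ for its 40 out-choices $z$. The \emph{predecessors} of $y$ are the 40 in-choices of $\sigma(y)$. Write $x\Rightarrow y$ if $y$ is a successor of $x$ or $x$ is a predecessor of $y$. A directed cycle of $\Rightarrow$ is an \emph{exchange}. If $\tau$ is a product of disjoint exchanges, then $\sigma\circ\tau$ is again a cover.

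Select one \emph{representative} from each cycle of $\sigma$. The \emph{roots} are the representatives and $\lceil n^{1/5}\rceil$ further distinct random items. Let $a=\lceil0.11\log_2n\rceil$. From each root grow a tree of depth $a$ along successors and a tree of depth $a+1$ along predecessors. All trees grow level by level. Within a level the choices are examined in a fixed order that depends only on their places in the trees. A choice is rejected if it equals a root or a choice examined earlier. Each inner vertex keeps its first 32 choices that are not rejected.

For each root take the first leaf of the first tree whose first successor is a leaf of the second tree. This closes an exchange of length $2a+2$ through the root. All these exchanges are disjoint.

\subsection{Final Phases}

A cycle of a cover is \emph{long} if it has at least $n/\log^5n$ items. The first final phase applies the exchanges through all representatives.

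While the current cover $\rho$ has more than one cycle, a further phase is executed. It numbers the items along each cycle by pointer jumping and examines $\lceil n^{0.15}\rceil$ new exchanges $\tau$ in parallel. The cycle lengths of $\rho\circ\tau$ follow from the positions of the $2a+2$ items of $\tau$. The phase applies one exchange for which $\rho\circ\tau$ has fewer cycles than $\rho$ and all of them are long.

At the end the items are expanded and the nodes are numbered along the cycle.

\section{Analysis of Algorithm \Alg}

We first analyze the simulation and then the phases.

\subsection{Pre-processing}

In this subsection $H$ has uniform growth and its identifiers are assigned uniformly at random.

\begin{lemma}\label{lem:virtual}
Very likely the following holds for all $N\le M\le\nu$.
\begin{enumerate}
\item[(a)] Every ball $B^\pm_{r(N)}(v)$ contains between $M/N$ and $\tO(M/N)$ nodes of $[M]$.
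\item[(b)] At least $\frac12\min\{|X|,N-|X|\}$ arcs of $F_N$ leave each set $X\subseteq[N]$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{eq:growth}), any out-ball and any in-ball of radius $\lceil\log_d(\kappa\nu)\rceil$ intersect. So for $N<\lambda^2$ the balls of radius $r(N)$ contain all nodes, and both claims hold.

Let $N\ge\lambda^2$. Each ball has between $\lambda\nu/N$ and $\tO(\nu/N)$ nodes, and (a) follows from the Chernoff bound.

For (b), fix a set $X\subseteq[N]$ of at most $\lceil N/\lambda\rceil$ identifiers and condition on their positions. By (\ref{eq:growth}), the expected size of $B^\pm_{r(N)}(X)\cap[N]$ is at least $\mu=\min\{0.9N,\lambda|X|\}$. The size is below $0.85\mu$ with probability $e^{-\Omega(\lambda|X|)}$. This allows a union bound over all such $X$. A larger set contains a subset of size $\lceil N/\lambda\rceil$, whose ball contains more than $0.75N$ nodes of $[N]$. Hence every $X$ with $|X|\le N/2$ has in $F_N$ at least $|X|/2$ out-neighbors and at least $|X|/2$ in-neighbors outside $X$. Apply this to $X$ or to its complement.
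\end{proof}

\begin{lemma}\label{lem:schedule}
Let $N\le n$ be a power of two. Let $F$ be a digraph on $[N]$ with in- and out-degrees at most $\Delta=\tO(1)$ that has property (b) of Lemma~\ref{lem:virtual}. For some $q=\tO(1)\cdot2^{O(\sqrt{\log N})}$, an $Nq$-machine very likely computes a schedule of quality $q$ for $F$ within $q$ steps.
\end{lemma}
\begin{proof}
\emph{Balancing.} Give every arc the weight $y(uv)=1$. Let $x_v$ be the weight entering $v$ minus the weight leaving $v$, so that $\sum_vx_v=0$. In one iteration, add $(x_u-x_v)^+/(4\Delta)$ to $y(uv)$ for all arcs at once. Each new $x_v$ is a convex combination of old values, so $|x_v|\le\Delta$ throughout.

Put $E=\sum_{uv}((x_u-x_v)^+)^2$. The change $z$ of $x$ satisfies $\langle x,z\rangle=-E/(4\Delta)$ and $\|z\|^2\le E/(4\Delta)$. Thus $\|x\|^2$ drops by at least $E/(4\Delta)$. Let $m$ be a median of $x$, and put $g_v=(x_v-m)|x_v-m|$ and $S=\sum_v|g_v|\ge\|x\|^2$. We apply property (b) to the level sets of $g$ and then use the Cauchy--Schwarz inequality:
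\[\frac S2\le\sum_{uv}(g_u-g_v)^+\le\sum_{uv}(x_u-x_v)^+\bigl(|x_u-m|+|x_v-m|\bigr)\le\sqrt{4\Delta ES}.\]
So $E\ge\|x\|^2/(16\Delta)$, and each iteration multiplies $\|x\|^2$ by at most $1-1/(64\Delta^2)$. The weights converge to balanced weights $y^*$ with $1\le y^*=O(\Delta^2\log 2N)$. After $\tO(1)$ iterations the error is below $n^{-C}$, so we may argue with $y^*$.

Let $Y$ be twice the largest weighted out-degree. Put $P(u,v)=y^*(uv)/Y$ and place the remaining probability on loops. The matrix $P$ is lazy and doubly stochastic and has conductance at least $1/(2Y)$. By Lemma~\ref{lem:known}(b), a walk of $\ell=\tO(1)$ steps ends at a uniform node, up to an error of $n^{-C}$.

\emph{Combining walks.} Let $h=\lceil\sqrt{\log_2N}\rceil$ and write the identifiers as $h$ digits of at most $h$ bits each. A \emph{$j$-group} consists of the nodes that agree in the first $j$ digits. Put $m_j=4^{h-j}2^h\lceil\log^4n\rceil$. We maintain that every node is the start of $m_j$ walks of level $j$, whose ends are independent and uniform in its $j$-group. Level 0 consists of independent walks of $\ell$ steps. Since $P$ is doubly stochastic, very likely every node is visited $O(m_0\ell)$ times.

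For $j<h$, each node declares a quarter of its walks of level $j$ to be first legs, half to be second legs, and a quarter to be spare. Consider a node $v$ whose $j$-group splits into $\beta\le2^h$ groups of the next level, and let $A$ be one of these. In expectation $m_j/(4\beta)$ first legs lead from $A$ to $v$, and $m_j/(2\beta)$ second legs lead from $v$ to $A$. So very likely every first leg can be continued by a separate second leg that returns to the $(j+1)$-group of its start. The pairing inspects only digit $j+1$ of the ends of the second legs. Hence the concatenations are walks of level $j+1$ with the required distribution.

\emph{Routing.} We build the walk for a required pair $(s,t)$ digit by digit. When it has reached a node in the $j$-group of $t$, it continues along an unused spare walk of level $j$ that ends in the $(j+1)$-group of $t$. Very likely each node has $\Omega(\log^4n)$ such walks for each group. The new end is uniform in the group, and a group $A$ contains the targets of at most $2|A|\log_2N$ pairs. So very likely at most $\log^2n$ walks wait at any node, and the spare walks suffice.

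Each resulting walk has at most $2^h\ell$ steps, and no walk of level 0 is used twice. Thus each walk meets at most $q_0=O(2^hm_0\ell^2)$ others. Take $\lceil\lambda\rceil$ disjoint palettes of $2q_0$ colors. Every walk draws a color from each palette and keeps the first one that no walk meeting it has drawn. Very likely this succeeds for all walks, and the colors are the classes. All steps consist of local operations and sorting on $N\cdot\tO(1)\cdot2^{O(h)}$ words.
\end{proof}

\begin{lemma}\label{lem:boot}
Let $q$ be as required for the doubling. Very likely the pre-processing ends after $(q\log n)^{O(1)}$ rounds, and then a step of the $\nu$-machine takes $(q\log n)^{O(1)}$ rounds. Each node uses $O(1)$ words.
\end{lemma}
\begin{proof}
In Flood$(N,M)$, a word held after $t$ rounds of a trial comes from an active node at distance at most $t$. So $v$ hears only nodes of $B^-_{r(N)}(v)$. Suppose that $u$ is the only active node in this ball. Then no other word can reach a node on a shortest path from $u$ to $v$ as early as the word of $u$, and $v$ hears $u$. This happens in a trial with probability $\Omega(1/\Delta(N,M))$. Hence very likely $v$ hears exactly the offering nodes of its ball. The flood takes $\tO(M/N)$ rounds.

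In Extend$(N,M)$, Lemma~\ref{lem:virtual}(a) shows that $g(j)$ exists and that every pair is heard by a node of $[N]$. It also shows that a node of $[N]$ hears at most $2\Delta(N,M)$ pairs and equals $g(j)$ for at most $\Delta(N,M)$ receivers. So all words are delivered. If a shift on $[N]$ takes $Q$ rounds, then a shift on $[M]$ takes $\tO((M/N)^2(Q+M/N))$ rounds.

In the doubling, the $\tO(M_{2N})$ pairs and the computation of the schedule fit into the $Nw$-machine. By Lemma~\ref{lem:virtual}(a), each $v\in[2N]$ lists at least $q^2\log^cn$ nodes, and each node is listed $\tO(1)$ times. For large $c$, very likely at least $q^2$ nodes are assigned to every $v$. So the new schedule gets installed.

With an installed schedule a shift takes $q^2\cdot\tO(M_N/N)=\tO(q^4)$ rounds. This bound does not depend on the earlier machines. Extend is used only with $M/N\le w$, and there are at most $\log_2\nu$ doublings. This gives the time bounds. At any moment a node holds at most two records, its share of two machines, and $O(1)$ buffers and counters.
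\end{proof}

\subsection{All Densities}

\begin{theorem}\label{thm:sim}
Under the assumptions of Theorem~\ref{thm:undir} or~\ref{thm:dir}, the network w.h.p.\ executes any computation of an $n$-machine with $n^{O(1)}$ steps. It uses $O(\log n)$ bits per node, and the number of rounds per step is within the bound of the respective theorem.
\end{theorem}
\begin{proof}
The distributions of the network and of the graphs $H_I$ are invariant under renaming their nodes. So we may regard the identifiers as uniformly random.

If $np\le\log^7n$, the network w.h.p.\ has uniform growth by Lemma~\ref{lem:growth}(a) in the appendix. Lemmas~\ref{lem:schedule} and~\ref{lem:boot} give $2^{O(\sqrt{\log n})}$ rounds, as claimed.

Let $np>\log^7n$. In the directed case $H_I$ is distributed as $D(|I|,p)$ with $|I|p=\Theta(\log^5n)$. By Lemma~\ref{lem:growth}(b) it very likely has uniform growth.

In the undirected case $|I|p=o(1)$ and $np^2\le1$. Each node outside $I$ independently creates at most one edge of $H_I$, and it creates a given edge with probability $(1-o(1))p^2$. Hence the number $m$ of distinct edges has mean $\Theta(|I|^2np^2)=\Theta(|I|\log^5n)$. Very likely $m$ is within a factor $1\pm1/\log n$ of this mean. Given $m$, the graph is uniform. The binomial random graph with $m$ expected edges has exactly $m$ edges with probability at least $n^{-2}$, so Lemma~\ref{lem:growth}(b) applies again. Only radii $O(\log n)$ matter in (\ref{eq:growth}), so the nodes may compute the rate $d$ from the mean.

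The instances can be divided into $O(1)$ families of disjoint ones. In each family, the number of instances served by a given relay is a sum of independent indicators with mean $O((n/b)(bp)^2)=O(\log^5n)$. So very likely a round of all graphs $H_I$ takes $\tO(1)$ rounds of the network.

In both cases a shift takes $\tO(1)\cdot2^{O(\sqrt{\log b})}$ rounds, which is the claimed bound.
\end{proof}

\subsection{Phase 0}

\begin{lemma}\label{lem:ph0}
Phase 0 succeeds w.h.p. Given its success and the items, all choices are independent uniform items.
\end{lemma}
\begin{proof}
If $p_0<p$, then $np'\ge\frac14\log^2n$ and w.h.p.\ no node is poor. In any case a node is poor with probability at most $n^{-1/4+o(1)}$. It has in- or out-degree below 14 with probability at most $n^{-1+o(1)}$.

The expected number of trees of a given constant size in the reported graph is $\tO(n)$. For the nodes of such a tree, consider only the coins that join them to nodes outside the tree. Then the two bounds above still hold, and they hold independently for different nodes. So w.h.p.\ we have the following.
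\begin{itemize}
\item At most four poor nodes are within distance 2 of any node.
\item A node of in- or out-degree below 14 has no other poor node within distance 2.
\end{itemize}
Moreover, w.h.p.\ no two nodes have three common neighbors, because $n^5p_0^6\to0$. Thus at most $4+2\cdot4=12$ neighbors are blocked for any node.

A poor node with both degrees at least 14 therefore finds $u^-$ and $u^+$. Any other poor node has no blocked neighbor at all. It also finds them: w.h.p.\ $G(n,p)$ has minimum degree at least 2, and w.h.p.\ every node of $D(n,p)$ has positive in- and out-degree, not both equal to 1.

An unusable entry in the sample of a node $v$ that is not poor is blocked for $v$ or equals $v$. So at least 87 entries are usable.

Now condition on the lengths of all lists and on all coins that involve a poor node. This determines the items. Condition also on the places of the usable entries in each sample, which determines whether the phase succeeds. Permuting the usable values within a single list of a node that is not poor preserves all these conditions. Hence the usable entries of these samples form independent uniform sequences of distinct items. The repetition rule turns them into independent uniform items.
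\end{proof}

\subsection{Phase 1}

\begin{lemma}\label{lem:ph1}
The $n$-machine w.h.p.\ completes Phase 1 in $\tO(1)$ steps, and $\sigma$ has at most $2\log n$ cycles.
\end{lemma}
\begin{proof}
The probability that some set of $s\le0.3n'$ vertices on one side has fewer than $2s$ neighbors is at most
\[2\sum_s\binom{n'}s\binom{n'}{2s}\Bigl(\frac{2s}{n'}\Bigr)^{40s}\le2\sum_s\Bigl(2e^3\bigl(2s/n'\bigr)^{37}\Bigr)^s=o(1).\]
Consider a matching that is not perfect. Start alternating searches from a free left vertex and from a free right vertex. Unless a search finds an augmenting path, its size doubles every two steps until it has reached more than half of the right side. Then the two searches meet. So there is always an augmenting path with at most $\ell=O(\log n)$ vertices.

By \cite{HK}, it suffices to augment at most $\ell$ times along a maximal set of disjoint shortest augmenting paths. These paths lie in a layered graph found by breadth-first search. The expected number of paths with $t$ edges in the bipartite graph is at most $2n'\cdot80^t$. So w.h.p.\ all path counts fit into a word.

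Let $c(v)$ be the number of remaining shortest augmenting paths through $v$. It is computed by a forward and a backward pass. Let $c^*$ be an upper bound on these numbers. Each free left vertex $v$ starts a token with probability $c(v)/(2\ell c^*)$, and the token follows a uniformly random such path. Tokens that meet are discarded. The paths of the surviving tokens are selected and their vertices are deleted.

A given path is drawn with probability $1/(2\ell c^*)$, and then it meets another drawn path with probability at most $1/2$. So a vertex with $c(v)\ge c^*/2$ is deleted with probability at least $1/(8\ell)$. After $O(\ell\log n)$ repetitions, $c^*$ can very likely be halved. After $O(\log n)$ halvings no path remains. The computation uses $O(n)$ words.

The distribution of the bipartite graph is invariant under relabeling the right side. So the relabeled graph and its matching are independent of the relabeling, and $\sigma$ is a uniform permutation. Such a permutation w.h.p.\ has at most $2\log n$ cycles.
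\end{proof}

\subsection{Phase 2}

\begin{lemma}\label{lem:ph2}
Phase 2 succeeds w.h.p. Given $\sigma$ and success, the items of the exchanges, apart from the representatives, form a uniformly random sequence of distinct non-representatives.
\end{lemma}
\begin{proof}
Given $\sigma$, all successors and predecessors are independent and uniform. Each tree has $\Theta(n^{0.55})$ leaves, so $O(n^{3/4})$ choices are examined. Each is rejected with conditional probability $O(n^{-1/4})$. Nine of the 40 choices of a vertex are rejected with probability $O(n^{-9/4})$. Hence w.h.p.\ all trees are complete.

The successors of the leaves have not been examined. Each of them hits a leaf of the second tree of its root with probability $\Omega(n^{-0.45})$. So a root fails with probability $e^{-\Omega(n^{0.1})}$.

The construction compares items only for equality. Its outcome is therefore invariant in distribution under every permutation of the items that fixes the representatives.
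\end{proof}

\subsection{Final Phases}

\begin{lemma}\label{lem:final}
W.h.p.\ the cover is a single cycle after $O(\log^5n)$ final phases.
\end{lemma}
\begin{proof}
Let $\tau$ be the product of the exchanges through the representatives, and call its $O(\log^2n)$ items \emph{marked}. The marked items cut the cycles of $\sigma$ into segments. By Lemma~\ref{lem:ph2}, with probability $1-O(1/\log n)$ every marked non-representative lies on a long cycle and has no other marked item within distance $n/\log^5n$ along it.

Each cycle of $\sigma\circ\tau$ contains a marked item $x$. It then contains the segment that ends at $x$ and the segment that follows $\tau(x)$. One of $x$ and $\tau(x)$ is not a representative. Thus all cycles are long after the first final phase, and there are at most $\log^5n$ of them.

Now let $\rho$ be a cover with at least two cycles, all of them long. Reveal a new exchange $\tau=(x_1\,x_2\cdots x_{2a+2})$ item by item. Only $O(n^{1/4})$ items have been revealed before. We have
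\[\rho\circ\tau=\rho\circ(x_1\,x_2)\circ(x_2\,x_3)\circ\cdots\circ(x_{2a+1}\,x_{2a+2}).\]
A transposition merges two cycles if its items lie on different cycles, and otherwise it splits one. The first transposition is a merge with probability at least $1/(2\log^5n)$.

Group the other transpositions into $a$ pairs $(x\,y),(y\,z)$, where $y$ and $z$ are new items. A pair increases the number of cycles only if both transpositions split. This requires that $x,z,y$ lie in this order on one cycle of the current product. Since $y$ and $z$ are exchangeable, this has probability at most $1/2$. Also, $y$ or $z$ lies within distance $n/\log^5n$ along $\rho$ of an earlier item of $\tau$ with probability $O(1/\log^4n)$.

Suppose that the first transposition is a merge and that neither event occurs for any pair. Then $\rho\circ\tau$ has fewer cycles than $\rho$. Each of them is a cycle of $\rho$ or contains a whole segment between items of $\tau$, so it is long. Whatever was revealed earlier, this happens with probability at least
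\[\frac1{2\log^5n}\Bigl(\frac12-O(1/\log^4n)\Bigr)^a\ge n^{-0.12}.\]
A phase therefore fails with probability at most $\exp(-n^{0.03})$. The $\lceil n^{1/5}\rceil$ exchanges suffice for all phases.
\end{proof}

\section{Proofs of Theorems \ref{thm:undir}, \ref{thm:dir} and \ref{thm:barrier}}

\begin{proof}[Proof of Theorems~\ref{thm:undir} and~\ref{thm:dir}]
W.h.p.\ the reported graph has maximum degree $\tO(1)$, so Phase 0 takes $\tO(1)$ steps of the $n$-machine. Phase 1 is covered by Lemma~\ref{lem:ph1}. Phase 2 needs one sort for each level of the trees. A final phase needs pointer jumping and $\tO(1)$ work for each exchange. All phases use $O(n)$ words.

By Lemmas~\ref{lem:ph0} to~\ref{lem:final}, the result is w.h.p.\ a cover with a single cycle. It has no fixed point, so all its steps are arcs of the network. Expanding the items gives a Hamiltonian cycle. Theorem~\ref{thm:sim} turns the $\tO(1)$ steps into the stated number of rounds.
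\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
We first show that for a digraph $F$ as in Lemma~\ref{lem:schedule}, a schedule of quality $(\Delta\log2N)^{O(1)}$ can be computed in deterministic polynomial time. Take the matrix $P$ from that proof and $\ell=(\Delta\log2N)^{O(1)}$ such that all entries of $P^\ell$ lie between $1/(2N)$ and $3/(2N)$.

For a required pair $(s,t)$, consider the walk of $2\ell$ steps from $s$ conditioned to end at $t$. It is at $v$ after $i$ steps with probability at most $3P^i(s,v)$ if $i\le\ell$, and at most $3P^{2\ell-i}(v,t)$ otherwise. Summed over all pairs and steps, each node is visited $O(\ell\log2N)$ times in expectation. A fractional routing with this load can be found by linear programming in the time-expanded graph. Lemma~\ref{lem:known}(c) makes it integral, and greedy coloring yields the classes.

By padding input and output we obtain a length-preserving function that is computable in polynomial time. For $F_N$ it suffices to use the length $L=\tO(N)$. Suppose that this function has circuits of size $L(\log L)^{O(1)}$ and depth $(\log L)^{O(1)}$. A non-uniform machine evaluates them with one processor per gate. Then the doubling works with $q=\tO(1)$. Lemma~\ref{lem:boot} and the proofs above give $(\log n)^{O(1)}$ rounds for every $p$ in both ranges, contrary to the assumption.
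\end{proof}

\section{Conclusion}

A random network can find a Hamiltonian cycle in subpolynomial time from the density at which one appears. A constant number of words per node is enough, and the links may be one-way. Up to polylogarithmic factors, the whole cost of \Alg{} stems from one centralized problem, the computation of a schedule for a known expander. A parallel algorithm for it with nearly linear work, polylogarithmic depth and polylogarithmic quality would give a polylogarithmic number of rounds at the threshold. It remains open whether $O(\log n)$ rounds are possible there. Theorem~\ref{thm:barrier} does not stand in the way of a lower bound that is only slightly larger than $\log n$.

\begin{thebibliography}{99}\small
\bibitem{AV} D.~Angluin and L.~Valiant. Fast probabilistic algorithms for Hamiltonian circuits and matchings. \emph{J. Comput. Syst. Sci.} 18, 1979.
\bibitem{AL} B.~Awerbuch and T.~Leighton. A simple local-control approximation algorithm for multicommodity flow. \emph{FOCS}, 1993.
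\bibitem{BGI} R.~Bar-Yehuda, O.~Goldreich and A.~Itai. On the time-complexity of broadcast in multi-hop radio networks. \emph{J. Comput. Syst. Sci.} 45, 1992.
\bibitem{CFPP} S.~Chatterjee, R.~Fathi, G.~Pandurangan and N.~D.~Pham. Fast and efficient distributed computation of Hamiltonian cycles in random graphs. arXiv:1804.08819, 2018.
\bibitem{CF} C.~Cooper and A.~Frieze. Hamilton cycles in a class of random directed graphs. \emph{J. Combin. Theory B} 62, 1994.
\bibitem{CRT} D.~Coppersmith, P.~Raghavan and M.~Tompa. Parallel graph algorithms that are efficient on average. \emph{Inf. Comput.} 81, 1989.
\bibitem{DKO} A.~Drucker, F.~Kuhn and R.~Oshman. On the power of the congested clique model. \emph{PODC}, 2014.
\bibitem{DR} D.~Dubhashi and D.~Ranjan. Balls and bins: a study in negative dependence. \emph{Random Struct. Algorithms} 13, 1998.
\bibitem{EFFKO} T.~Eden, N.~Fiat, O.~Fischer, F.~Kuhn and R.~Oshman. Sublinear-time distributed algorithms for detecting small cliques and even cycles. \emph{DISC}, 2019.
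\bibitem{Fr88} A.~Frieze. An algorithm for finding Hamilton cycles in random directed graphs. \emph{J. Algorithms} 9, 1988.
\bibitem{FrBib} A.~Frieze. Hamilton cycles in random graphs: a bibliography. arXiv:1901.07139, 2019.
\bibitem{GKS} M.~Ghaffari, F.~Kuhn and H.-H.~Su. Distributed MST and routing in almost mixing time. \emph{PODC}, 2017.
\bibitem{GL} M.~Ghaffari and J.~Li. New distributed algorithms in almost mixing time via transformations from parallel algorithms. \emph{DISC}, 2018. arXiv:1805.04764.
\bibitem{HK} J.~Hopcroft and R.~Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. \emph{SIAM J. Comput.} 2, 1973.
\bibitem{Ka} R.~Karp. A patching algorithm for the nonsymmetric traveling-salesman problem. \emph{SIAM J. Comput.} 8, 1979.
\bibitem{KS} J.~Koml\'os and E.~Szemer\'edi. Limit distribution for the existence of Hamiltonian cycles in a random graph. \emph{Discrete Math.} 43, 1983.
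\bibitem{LLP} E.~Levy, G.~Louchard and J.~Petit. A distributed algorithm to find Hamiltonian cycles in $G(n,p)$ random graphs. \emph{CAAN}, 2004.
\bibitem{LPP} Z.~Lotker, B.~Patt-Shamir and S.~Pettie. Improved distributed approximate matching. \emph{J. ACM} 62, 2015.
\bibitem{Mi} M.~Mihail. Conductance and convergence of Markov chains: a combinatorial treatment of expanders. \emph{FOCS}, 1989.
\bibitem{NS} D.~Nassimi and S.~Sahni. Data broadcasting in SIMD computers. \emph{IEEE Trans. Comput.} 30, 1981.
\bibitem{Pe} R.~Peng. Approximate undirected maximum flows in $O(m\,\mathrm{polylog}(n))$ time. \emph{SODA}, 2016.
\bibitem{Ra} P.~Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \emph{J. Comput. Syst. Sci.} 37, 1988.
\bibitem{RVZ} J.~Rybicki, O.~Verbitsky and M.~Zhukovskii. What can be computed in average anonymous networks? arXiv:2604.02192, 2026.
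\bibitem{Tu} V.~Turau. A distributed algorithm for finding Hamiltonian cycles in random graphs in $O(\log n)$ time. arXiv:1805.06728, 2018.
\bibitem{Va} L.~Valiant. Graph-theoretic arguments in low-level complexity. \emph{MFCS}, 1977.
\bibitem{Wa} D.~Walkup. Matchings in random regular bipartite digraphs. \emph{Discrete Math.} 31, 1980.
\end{thebibliography}

\appendix

\section{Technical Lemmas}

\begin{lemma}\label{lem:growth}
Let $H$ be $G(\nu,p)$ or $D(\nu,p)$ with $\nu\le n$, and let $d=\nu p$.
\begin{enumerate}
\item[(a)] If $\nu=n$, $d\le\log^7n$, and $p$ satisfies the lower bound of Theorem~\ref{thm:undir} or~\ref{thm:dir} respectively, then w.h.p.\ $H$ has uniform growth with rate $d$.
\item[(b)] If $d=\Theta(\log^5n)$, then very likely $H$ has uniform growth with rate $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry it suffices to treat out-balls. We first show that
\begin{equation}\label{eq:exp}
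|B^+_2(X)|\ge\min\{0.9\nu,\ |X|\sqrt{\log n}\}\qquad\text{for all }X.
\end{equation}
For a fixed $X$ with $|X|\le\lceil3/p\rceil$, the size of $B^+_1(X)$ has mean at least $\nu(1-e^{-p|X|})=\Omega(d|X|)$. The mean is at least $0.95\nu$ if $|X|=\lceil3/p\rceil$. The size is below $0.99$ times its mean with probability $e^{-\Omega(d|X|)}$. Larger sets are handled by passing to a subset. In case (b) a union bound proves (\ref{eq:exp}). In case (a) it does so for $|X|\ge n/d^5$, since there are only $e^{O(s\log d)}$ sets of each such size $s$.

For smaller sets in case (a), call a node \emph{small} if its out-degree is below $(\log n)/100$. This has probability at most $n^{-0.9}$. By the count of trees in the proof of Lemma~\ref{lem:ph0}, w.h.p.\ no two small nodes are within undirected distance 2. W.h.p.\ every node also has an out-neighbor. Hence $B_1^+(X)$ contains at least $|X|/2$ nodes that are not small, and $B^+_2(X)$ spans at least $|X|(\log n)/400$ edges or arcs. W.h.p.\ no set of $s\le n/d^4$ nodes spans $2s$ of them, because
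\[\sum_s\binom ns\binom{s^2}{2s}p^{2s}\le\sum_s\bigl(e^3sd^2/n\bigr)^s=o(1).\]
So $|B_2^+(X)|\ge\min\{n/d^4,\ |X|(\log n)/800\}$, which proves (\ref{eq:exp}).

Now fix $X$ and expose the layers $\Gamma_0=X,\Gamma_1,\dots$ of a breadth-first search. Given the earlier layers, $|\Gamma_{i+1}|$ is binomial with mean at most $d|\Gamma_i|$. The mean is $d|\Gamma_i|(1-O(1/\log n))$ as long as $|B_i^+(X)|\le\nu/(d\log n)$. Put $\theta=|X|\log^4n$. Except with probability $e^{-\Omega(|X|\log^2n)}$, the following holds for all $i$.
\begin{itemize}
\item $|\Gamma_{i+1}|\le(1+1/\log n)\,d\max\{|\Gamma_i|,\theta\}$.
\item $|\Gamma_{i+1}|\ge(1-O(1/\log n))\,d|\Gamma_i|$ if $|\Gamma_i|\ge\theta$ and $|B_i^+(X)|\le\nu/(d\log n)$.
\end{itemize}
By a union bound this holds for all $X$. Only $O(\log n)$ steps matter, and over these the error factors multiply to a constant. The first item thus gives the upper bound in (\ref{eq:growth}).

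For the lower bound, (\ref{eq:exp}) shows that after $O(1)$ steps some layer has at least $\theta$ nodes or the ball has more than $\nu/(d\log n)$ nodes. In the first case the layers grow by the second item until the ball has more than $\nu/(d\log n)$ nodes. By (\ref{eq:exp}), $O(1)$ further steps reach $0.9\nu$ nodes. So $|B_r^+(X)|\ge\min\{0.9\nu,|X|d^{r-O(1)}\}$.
\end{proof}

\section{Well Known Results}

\begin{lemma}\label{lem:known}
\begin{enumerate}
\item[(a)] \cite{NS} A hypercube with $2^k$ vertices and $O(1)$ words per vertex simulates a step of a CRCW PRAM with $2^k$ processors and $O(2^k)$ words by $k^{O(1)}$ exchanges along single dimensions. We use this with $k=\lceil\log_2M\rceil$ and place vertex $x$ at node $x\bmod M$. An exchange along a dimension then takes $O(1)$ shifts.
\item[(b)] \cite{Mi} Let $P$ be a doubly stochastic $N\times N$ matrix with diagonal entries at least $1/2$. Suppose that $\sum_{u\in X,v\notin X}P(u,v)\ge\phi|X|$ whenever $|X|\le N/2$. Then $|P^t(u,v)-1/N|\le e^{-\Omega(\phi^2t)}$.
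\item[(c)] \cite{Ra} Suppose that for each of polynomially many pairs a distribution on polynomially many walks is given, and that each of $N$ nodes lies on at most $c$ of the walks in expectation. Then one walk per pair can be chosen in deterministic polynomial time such that each node lies on $O(c+\log N)$ of them.
\item[(d)] (Chernoff bound, see \cite{DR}) Let $Z$ be a sum of independent indicators, a hypergeometric variable, or the number of bins hit by independent balls. For $0<\delta\le1$ we have $\Pr[\,|Z-\mathbb EZ|\ge\delta\,\mathbb EZ\,]\le2e^{-\delta^2\mathbb EZ/3}$. For the upper tail, $\mathbb EZ$ may be replaced by any upper bound on it.
\end{enumerate}
\end{lemma}

\end{document}
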